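\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-hidden-layer ReLU representations of optimal degree\\ for all MAX functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identities that express $\MAX_N(x)=\max\{x_1,\ldots,x_N\}$ as a linear combination of \emph{atoms of degree $k$},
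\[
 \max\Big\{\sum_{i=1}^{k}\max(x_{a_i},x_{b_i}),\ \sum_{i=1}^{k}\max(x_{c_i},x_{d_i})\Big\}.
\]
Such an identity is a ReLU network with two hidden layers. By computer search, Wang and Basu found identities for $N\le 8$. Rue{\ss} et al.\ showed that $k\ge\lfloor (N-1)/2\rfloor$ is necessary, and attained this bound, also by computer, for $N\le 12$. Two hidden layers are now known to suffice for every $N$, but those constructions do not determine the least degree.

We prove that the least degree is exactly $\lfloor (N-1)/2\rfloor$ for every $N\ge3$. Moreover, this degree is attained by an identity with rational coefficients and only $2^{O(N)}$ atoms. The proof uses no computer search. The leading terms of the identity come from integrating an explicit closed differential form over the simplex.
\end{abstract}

\section{Introduction}

Write $\rho(t)=\max\{0,t\}$ for the ReLU activation. A \emph{ReLU network with $\ell$ hidden layers} computes a function $T_\ell\circ\rho\circ\cdots\circ\rho\circ T_0$, where the $T_i$ are affine maps and $\rho$ acts on each coordinate. The functions arising in this way are precisely the continuous piecewise linear ones~\cite{ABMM18}. Each such function on $\R^n$ is a signed sum of maxima of $n+1$ affine functions~\cite{WS05}, so the study of depth centers on
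\[
 \MAX_N(x)=\max\{x_1,\ldots,x_N\};
\]
see~\cite{HBDS23}. Bakaev et al.~\cite{BBH26} computed $\MAX_5$ with two hidden layers. Wang and Basu~\cite{WB26} reached $N=8$, and Rue{\ss} et al.~\cite{RAB26} independently reached $N=10$ and later $N=12$. Brunck et al.~\cite{BHR26} then proved that two hidden layers suffice for all $N$. Other proofs are due to Zimmermann~\cite{Zim26} and to Tallavarjula and Rastegar~\cite{TR26}.

The identities of~\cite{WB26,RAB26} have a particularly economical shape. Put $[N]=\{1,\ldots,N\}$.

\begin{definition}
Let $k\ge1$. An \emph{atom of degree $k$} is a function
\begin{equation}\label{eq:atom}
 \max\Big\{\sum_{i=1}^{k}\max(x_{a_i},x_{b_i}),\ \sum_{i=1}^{k}\max(x_{c_i},x_{d_i})\Big\}
\end{equation}
with $a_i,b_i,c_i,d_i\in[N]$, not necessarily distinct. A graph on $[N]$ is \emph{noncrossing} if it has no two edges $ab$, $cd$ with $a<c<b<d$. An atom is \emph{planar} if, after deleting the pairs with two equal entries, its pairs $a_ib_i$ and $c_id_i$ are the distinct edges of a noncrossing forest.
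\end{definition}

The degree bounds both the number and the size of the weights entering a second-layer unit. Note that a linear term $x_a=\max(x_a,x_a)$ uses up one of the $k$ summands. Wang and Basu obtain degrees $2,2,3,4$ for $N=5,6,7,8$. Rue{\ss} et al.\ prove that the degree is at least $\lfloor (N-1)/2\rfloor$, and their computations meet this bound for $N\le12$. We show that it is met for every $N$.

\begin{theorem}[Exact $\MAX_N$ identity of optimal degree]\label{thm:main}
For every $N\ge3$, the function $\MAX_N$ is a rational linear combination of at most $2^{8N}$ planar atoms of degree $\lfloor (N-1)/2\rfloor$. It is not a real linear combination of atoms of any smaller degree.
\end{theorem}

For nonempty $S\subseteq[N]$, let $\MAX_S(x)=\max_{a\in S}x_a$. The theorem determines the least degree of every combination of these functions.

\begin{corollary}\label{cor:main}
Let $k\ge1$. A function $\sum_{S}\lambda_S\MAX_S$ is a linear combination of atoms of degree $k$ if and only if $\lambda_S=0$ whenever $|S|>2k+2$.
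\end{corollary}

\subsection{The approaches in earlier work}

Both~\cite{WB26} and~\cite{RAB26} fix $N$ and $k$, symmetrize the atoms, and solve a linear system which forces all unwanted breakpoints to cancel. The degree is under control from the start, but each $N$ needs its own computation. For $N=12$ there are already more than twelve million orbits of candidate atoms~\cite{RAB26}.

The homological proof of Brunck et al.~\cite{BHR26} works with pyramids over parallelepipeds, which we call cubes. It combines chains of cubes representing the facets of a simplex into a cycle, and then fills that cycle by a chain representing the simplex. To remove the obstruction to filling, it dilates the cycle by a factor of two, which doubles the degree.

The combinatorial construction in~\cite{Zim26} uses pyramids indexed by caterpillar trees. Written as atoms, these have degree $N-1$. Some of them break along a hyperplane $(N-2)x_a=x_{b_1}+\cdots+x_{b_{N-2}}$ with distinct indices, which no atom of degree less than $N-2$ does.

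\subsection{Our approach}

We also use chains of cubes, and we proceed in three steps.
\begin{enumerate}
\item For every set $S$ of $m+2$ indices, we construct a chain $c_S$ of $m$-dimensional cubes whose boundary is, up to sign, the alternating sum of the chains $c_{S\setminus v}$. All its cubes have degree $\lceil m/2\rceil$. This is the least conceivable value, since a cube of degree $k$ has at most $2k$ edge directions.
\item We show that the pyramids over $c_S$ add up to $\pm\MAX_S$, apart from an error of lower order.
\item We express the error through faces of the same pyramids and smaller maxima. This does not raise the degree.
\end{enumerate}

The first step is the main one. We obtain all the chains at once, as the integrals of a single closed differential form $\Omega$ over the faces of the simplex. The coefficients of $\Omega$ are cubes. It plays the role of a logarithmic derivative $DZ/Z$, where $Z$ is built from points and edges of the simplex. Although $Z$ is not invertible, its mirror image $\bar Z$ satisfies $Z\bar Z=1-\upsilon$ up to an exact form, where $\upsilon$ consists of cubes of dimension two and degree one. Each successive term of the geometric series for $(1-\upsilon)^{-1}$ therefore gains two dimensions at the cost of one degree.

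\subsection{Comparison of this paper to earlier work}

Table~\ref{tab:compare} lists the degrees. To our knowledge, the least degree was not known for any $N\ge13$. The number of atoms in Theorem~\ref{thm:main} may be compared with the second-layer width $2^{O(N\log N)}$ in~\cite{Zim26}.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Source & Inputs & Degree & Method\\
\midrule
Wang and Basu~\cite{WB26} & $N=5,6,7,8$ & $2,2,3,4$ & computer search\\
Rue{\ss} et al.~\cite{RAB26} & $3\le N\le12$ & $\lfloor (N-1)/2\rfloor$ & computer search\\
Zimmermann~\cite{Zim26} & all $N\ge3$ & $N-1$ & general construction\\
Theorem~\ref{thm:main} & all $N\ge3$ & $\lfloor (N-1)/2\rfloor$ & general construction\\
\bottomrule
\end{tabular}
\caption{Degrees of identities for $\MAX_N$}\label{tab:compare}
\end{table}

The lower bound in Theorem~\ref{thm:main} is due to~\cite{RAB26}. The complex of cubes, the passage to pyramids, and the induction over facets in our second step are due to~\cite{BHR26}. Cheng~\cite{Che26} describes that complex as a Koszul complex and studies compatible families of chains on coordinate subsets, with a view to integer weights. The correction by faces in our third step appears in~\cite{Zim26} and in~\cite[Lemma~3.1]{Che26}, where it is also credited to Myrisiotis. Differences of opposite faces go back to Hadwiger's invariants, and are applied to piecewise linear functions in~\cite{KMPS23,BHR26,Zim26}. Piecewise polynomial forms are a classical tool of Whitney and Sullivan~\cite{Whi57,Sul77}. Our contribution is the construction of the chains in Section~\ref{sec:chains}. We include proofs of the other steps in the form that we need.

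\section{Chains of cubes of small degree}\label{sec:chains}

\subsection{Cubes and atoms}

Let $R$ be the exterior algebra over $\Q[z_1^{\pm1},\ldots,z_N^{\pm1}]$ on generators $s_{ab}$, $1\le a<b\le N$, and set $s_{ba}=-s_{ab}$. Let $\partial$ be the derivation of $R$, with the usual sign rule, given by
\[
 \partial z_a=0,\qquad \partial s_{ab}=z_b-z_a .
\]
Then $\partial^2=0$. Think of $z_a$ as the unit vector $\e_a$, of $s_{ab}$ as the oriented segment from $\e_a$ to $\e_b$, and of multiplication as Minkowski addition. Reflection in the origin corresponds to the algebra involution
\[
 \bar z_a=z_a^{-1},\qquad \bar s_{ab}=-z_a^{-1}z_b^{-1}s_{ab},
\]
which commutes with $\partial$.

A basis of $R$ over $\Q$ is formed by the \emph{$m$-cubes}, $m\ge0$,
\[
 Q=(\gamma;r_1,\ldots,r_m):=z^\gamma\prod_{i=1}^m z_{a_i}^{-1}s_{a_ib_i},\qquad \gamma\in\Z^N,\quad r_i=\e_{b_i}-\e_{a_i},
\]
where the pairs $a_i<b_i$ are distinct and listed in lexicographic order. These pairs form the \emph{graph} of $Q$. An \emph{$m$-chain} is a rational combination of $m$-cubes. We have
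\begin{equation}\label{eq:boundary}
 \partial Q=\sum_{i=1}^m(-1)^{i-1}\big[(\gamma+r_i;r_1,\ldots,\widehat{r_i},\ldots,r_m)-(\gamma;r_1,\ldots,\widehat{r_i},\ldots,r_m)\big].
\end{equation}
We also regard $Q$ as the polytope $\gamma+\sum_i[0,r_i]$, whose dimension may be less than $m$. The support functions of $Q$ and of the pyramid $\conv(\{0\}\cup Q)$ are
\[
 h_Q(x)=\ip{\gamma}{x}+\sum_{i=1}^m\rho(\ip{r_i}{x}),\qquad P_Q(x)=\rho(h_Q(x)).
\]

\begin{definition}
A cube \emph{has degree $k$} if, up to sign, it is a product of $k$ factors of the form $z_a$ or $s_{ab}$ and $k$ factors of the form $\bar z_a$ or $\bar s_{ab}$. Let $R_k$ be the span of these cubes.
\end{definition}

Clearly $R_kR_l\subseteq R_{k+l}$. Since $z_a\bar z_a=1$, a cube of degree $k$ also has degree $k+1$. It lies in the hyperplane of vectors with coordinate sum zero, and all its faces have degree $k$.

\begin{lemma}\label{lem:atoms}
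Let $k\ge1$. The following are rational combinations of planar atoms of degree $k$: the functions $\max(x_a,x_b)$ for $a,b\in[N]$, and the function $P_Q$ for every cube $Q$ of degree $k$ whose graph is a noncrossing forest.
\end{lemma}

\begin{proof}
The function $k\max(x_a,x_b)=\max\{kx_a,kx_b\}$ is a planar atom of degree $k$. The factors $z_a$, $s_{ab}$, $\bar z_c$, $\bar s_{cd}$ contribute $x_a$, $\max(x_a,x_b)$, $-x_c$, $-\min(x_c,x_d)$ to $h_Q$. Hence
\[
 P_Q=\rho\Big(\sum_{i=1}^k\max(x_{a_i},x_{b_i})-\sum_{i=1}^k\min(x_{c_i},x_{d_i})\Big),
\]
where the pairs with distinct entries are the edges of the graph of $Q$. Remove the minima one at a time with the identity
\[
 \rho(g-\min(x_c,x_d))=\rho(g-x_c)+\rho(g-x_d)-\rho(g-\max(x_c,x_d)).
\]
Each resulting term is $\rho(A-B)=\max\{A,B\}-B$, where $\max\{A,B\}$ is a planar atom of degree $k$ and $B$ is a sum of pair maxima.
\end{proof}

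Let $Y_S$ be the space of vectors in $\R^N$ that are supported on $S$ and have coordinate sum zero. The rest of this section proves the following.

\begin{proposition}\label{prop:chains}
For all sets $S=\{v_0<\cdots<v_{m+1}\}\subseteq[N]$ with $m\ge1$, there are $m$-chains $c_S$ with the following properties.
\begin{enumerate}
\item[(a)] Every cube of $c_S$ lies in $Y_S$, has degree $\lceil m/2\rceil$, and has a noncrossing graph.
\item[(b)] If $m=1$, then $\partial c_S=0$, and setting all $z_a=1$ in $c_S$ gives $s_{v_0v_1}+s_{v_1v_2}-s_{v_0v_2}$.
\item[(c)] If $m\ge2$, then $\partial c_S=(-1)^m\sum_{i=0}^{m+1}(-1)^ic_{S\setminus v_i}$.
\end{enumerate}
\end{proposition}

\subsection{A closed differential form}

Let $\Delta$ be the simplex with vertex set $[N]$, and let $\Delta_S$ be its face with vertex set $S$, oriented by the increasing order. We work on the barycentric subdivision of $\Delta$. Its vertices are the nonempty sets $I\subseteq[N]$, and its simplices are the families of such sets that are totally ordered by inclusion.

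\paragraph{Labels.} Give the vertex $I$ the label $y_I=z_{\min I}$. For comparable sets $I,J$, let $a_0,\ldots,a_n$ be the monotone path from $a_0=\min I$ to $a_n=\min J$ through consecutive elements of the larger set. Put
\[
 p_{IJ}=\sum_{i=1}^n s_{a_{i-1}a_i},\qquad q_{IJ}=\sum_{1\le i<j\le n}s_{a_{i-1}a_i}\bar s_{a_{j-1}a_j}.
\]
Both are zero if $\min I=\min J$. We have
\begin{equation}\label{eq:labels}
 y_I\bar y_I=1,\qquad p_{JI}=-p_{IJ},\qquad \partial p_{IJ}=y_J-y_I,\qquad \partial q_{IJ}=-(y_I\bar p_{IJ}+p_{IJ}\bar y_J).
\end{equation}
For the last identity, telescoping gives
\[
 \partial q_{IJ}=\sum_{j=1}^n(z_{a_{j-1}}-z_{a_0})\bar s_{a_{j-1}a_j}-\sum_{i=1}^n s_{a_{i-1}a_i}(\bar z_{a_n}-\bar z_{a_i}),
\]
and one uses $z_a\bar s_{ab}+s_{ab}\bar z_b=0$.

\paragraph{Forms.} Fix a simplex of the subdivision, with barycentric coordinates $t_I$. Thus $\sum t_I=1$ and $\sum dt_I=0$. All sums over $I,J,K$ below run independently over its vertices.

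Consider the differential forms with rational polynomial coefficients on this simplex, tensored with $R$. An $n$-form times an $m$-chain has \emph{type} $(n,m)$, and is called even or odd according to the parity of $n+m$. We write forms on the left, and let each $dt_I$ anticommute with each $s_{ab}$. Even elements are then central, and odd elements anticommute. In particular, every odd element has square zero. For an $n$-form $\omega$ and $c\in R$, set
\[
 d(\omega c)=(d\omega)c,\qquad \partial(\omega c)=(-1)^n\omega\,\partial c,\qquad D=d+\partial .
\]
Then $D$ is an odd derivation with $D^2=0$. The bar acts only on $R$, and commutes with $d$ and $\partial$.

Define
\[
 y=\sum_I t_Iy_I,\qquad \eta=\sum_{I,J}t_I\,dt_J\,p_{IJ},\qquad Z=y+\eta,\qquad \kappa=d\eta .
\]
The element $Z$ is even, and $\kappa$ is odd, of type $(2,1)$. By~\eqref{eq:labels} we have $\partial\eta=-dy$. Hence
\begin{equation}\label{eq:DZ}
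 DZ=\kappa,\qquad D\bar Z=\bar\kappa,\qquad D\kappa=D\bar\kappa=0 .
\end{equation}
The next lemma gives the precise sense in which $\bar Z$ is almost an inverse of $Z$.

\begin{lemma}\label{lem:inverse}
Put $n_{IJ}=p_{IJ}\bar y_I+\bar p_{IJ}y_I$ and
\begin{align*}
 \beta_1&=\frac12\sum_{I,J}t_It_J\,n_{IJ},\\
 \beta_2&=\sum_{I,J,K}t_It_K\,dt_J\,(p_{IJ}\bar p_{IK}+\bar p_{IJ}p_{IK})+\frac12\sum_{I,J}t_I\,dt_J\,(q_{IJ}+\bar q_{IJ}),\\
 \upsilon&=d\beta_2-\eta\bar\eta .
\end{align*}
These elements have types $(0,1)$, $(1,2)$, $(2,2)$, respectively, and their coefficients lie in $R_1$. With $\beta=\beta_1+\beta_2$, we have
\begin{equation}\label{eq:inverse}
 Z\bar Z=1-\upsilon+D\beta .
\end{equation}
\end{lemma}

\begin{proof}
The types and coefficients can be read off the definitions. We check~\eqref{eq:inverse} type by type. In type $(2,2)$ it is the definition of $\upsilon$. In type $(0,0)$ it holds because
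\[
 \partial\beta_1=\frac12\sum_{I,J}t_It_J(y_J\bar y_I+\bar y_Jy_I-2)=y\bar y-1 .
\]
In type $(1,1)$ we must show $d\beta_1+\partial\beta_2=\eta\bar y+y\bar\eta$. First,
\begin{equation}\label{eq:one}
 d\beta_1=\frac12\sum_{I,J}t_I\,dt_J\,(n_{IJ}+n_{JI}).
\end{equation}
Next,
\begin{align*}
 \partial\sum_{I,J,K}t_It_K\,dt_J\,p_{IJ}\bar p_{IK}
 &=\sum_{I,J,K}t_It_K\,dt_J\,\big[p_{IJ}(\bar y_K-\bar y_I)-(y_J-y_I)\bar p_{IK}\big]\\
 &=\eta\bar y-\sum_{I,J}t_I\,dt_J\,p_{IJ}\bar y_I .
\end{align*}
Here the terms $y_J\bar p_{IK}$ drop out because $\sum_{I,K}t_It_K\bar p_{IK}=0$, and the terms $y_I\bar p_{IK}$ drop out because $\sum_Jdt_J=0$. Adding the barred identity, we find that the first sum in $\beta_2$ contributes
\begin{equation}\label{eq:two}
 \eta\bar y+y\bar\eta-\sum_{I,J}t_I\,dt_J\,n_{IJ}
\end{equation}
to $\partial\beta_2$. Finally,~\eqref{eq:labels} gives $\partial(q_{IJ}+\bar q_{IJ})=n_{JI}-n_{IJ}$, so the second sum contributes
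\begin{equation}\label{eq:three}
 \frac12\sum_{I,J}t_I\,dt_J\,(n_{IJ}-n_{JI}).
\end{equation}
The sum of~\eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:three} is $\eta\bar y+y\bar\eta$.
\end{proof}

The even element $\upsilon$ is nilpotent. So $G=(1-\upsilon)^{-1}=\sum_{l\ge0}\upsilon^l$ is a finite sum, and we can define
\begin{equation}\label{eq:Omega}
 \Omega=\kappa\bar Z\,G-\kappa\bar\kappa\,\beta\,G^2 .
\end{equation}

\begin{lemma}\label{lem:closed}
We have $D\Omega=0$. Moreover, $\Omega=\sum_{m\ge1}\Omega_m$, where $\Omega_m$ has type $(m+1,m)$ and coefficients in $R_{\lceil m/2\rceil}$, and $\Omega_1=\kappa\bar y$.
\end{lemma}

\begin{proof}
Applying $D$ to~\eqref{eq:inverse} gives $D\upsilon=-(\kappa\bar Z+Z\bar\kappa)$. Since $\kappa^2=\bar\kappa^2=0$, it follows that
\[
 \kappa\,D\upsilon=-\kappa\bar\kappa Z,\qquad \kappa\bar\kappa\,D\upsilon=0 .
\]
Using $DG=G^2D\upsilon$, together with~\eqref{eq:DZ} and~\eqref{eq:inverse}, we get
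\[
 D(\kappa\bar ZG)=-\kappa\bar\kappa G+\kappa\bar\kappa Z\bar ZG^2
 =\kappa\bar\kappa\,(Z\bar Z-1+\upsilon)\,G^2
 =\kappa\bar\kappa\,(D\beta)\,G^2=D(\kappa\bar\kappa\beta G^2).
\]
Thus $D\Omega=0$. Expanding $G$ and $G^2$ and sorting by type gives, for $l\ge0$,
\[
 \Omega_{2l+1}=(\kappa\bar y)\,\upsilon^l-l\,(\kappa\bar\kappa)\,\beta_1\,\upsilon^{l-1},\qquad
 \Omega_{2l+2}=(\kappa\bar\eta)\,\upsilon^l-l\,(\kappa\bar\kappa)\,\beta_2\,\upsilon^{l-1},
\]
where the second terms are absent for $l=0$. Each of $\kappa\bar y$, $\kappa\bar\eta$, $\kappa\bar\kappa$, $\beta_1$, $\beta_2$, $\upsilon$ has coefficients in $R_1$, and every term above is a product of $l+1$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chains}]
In the definitions of $y$, $\eta$, $\beta_1$ and $\beta_2$, every term involving a vertex $I$ contains $t_I$ or $dt_I$. So the forms on a simplex of the subdivision restrict to the corresponding forms on each of its faces. They therefore define piecewise polynomial forms on $\Delta$, to which Stokes' theorem applies. For $|S|=m+2$, set
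\[
 c_S=\int_{\Delta_S}\Omega_m .
\]
This is an $m$-chain, since integrals of monomials in barycentric coordinates are rational.

(a) By Lemma~\ref{lem:closed}, $c_S\in R_{\lceil m/2\rceil}$. On $\Delta_S$ only indices from $S$ occur, so the cubes lie in $Y_S$. On a fixed simplex of the subdivision, $s_{ab}$ occurs only if $a,b$ are consecutive elements of one of its vertices. Suppose $a<c<b<d$, with $a,b$ consecutive in $I$ and $c,d$ consecutive in $J$. Then $b\in I\setminus J$ and $c\in J\setminus I$, so $I$ and $J$ are not vertices of a common simplex. Hence every cube has a noncrossing graph.

(c) The component of $D\Omega=0$ of type $(m+1,m-1)$ is $d\Omega_{m-1}+\partial\Omega_m=0$. Integrating over $\Delta_S$ gives
\[
 \sum_i(-1)^ic_{S\setminus v_i}+(-1)^{m+1}\partial c_S=0 .
\]

(b) The same argument with $\Omega_0=0$ gives $\partial c_S=0$. Setting all $z_a=1$ turns $\bar y$ into $1$, and so turns $c_S$ into $\int_{\Delta_S}\kappa=\int_{\partial\Delta_S}\eta$. The integral of $\eta$ along an edge of the subdivision, from $I$ to $J$, is $p_{IJ}$. For $a<b$, its integral over $\Delta_{\{a,b\}}$ is therefore $p_{\{a\}\{a,b\}}+p_{\{a,b\}\{b\}}=s_{ab}$.
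\end{proof}

\section{From chains to piecewise linear functions}

In this section all functions are continuous, piecewise linear and positively homogeneous.

\subsection{Germs and errors of lower order}

The \emph{germ} of $f$ at $u$ is the function
\[
 f^u(x)=\lim_{\varepsilon\downarrow0}\frac{f(u+\varepsilon x)-f(u)}{\varepsilon}.
\]
It agrees with $f$ near $u$, and $f^u(x+\lambda u)=f^u(x)+\lambda f(u)$ for all $\lambda\in\R$. If $f$ is the support function of a polytope, then $f^u$ is the support function of the face exposed by $u$. Put
\[
 \delta_uf=f^u-f^{-u},\qquad
 \cN_j=\{f:\ \delta_{u_1}\cdots\delta_{u_j}f=0\text{ for all }u_1,\ldots,u_j\}.
\]
These are nested vector spaces, with $\cN_0=\{0\}$. We have $f\in\cN_{j+1}$ if and only if $\delta_uf\in\cN_j$ for all $u$. Say that $f$ is \emph{linear along} a subspace $M$ if $f(x+v)=f(x)+f(v)$ for all $x$ and all $v\in M$.

\begin{lemma}\label{lem:null}
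If $f$ is linear along a subspace $M$ of codimension $j$, then $f\in\cN_{j+1}$. In particular, the support function of a $j$-dimensional polytope lies in $\cN_{j+1}$, and $h_Q\in\cN_2$ for every cube $Q$.
\end{lemma}

\begin{proof}
If $u\in M$, then $f^u=f^{-u}=f$. Otherwise $\delta_uf$ is linear along $M+\R u$, and we use induction on $j$. A support function is linear along the orthogonal complement of the direction space of its polytope. Finally, $h_Q$ is a sum of support functions of points and segments.
\end{proof}

\begin{lemma}\label{lem:completion}
Let $f\in\cN_n$ be a function on a Euclidean space $U$ of dimension $n\ge1$. Then $f$ is an integer combination of iterated germs $(\cdots(f^{w_1})\cdots)^{w_l}$ with $l\ge1$ and all $w_i\ne0$.
\end{lemma}

\begin{proof}
We first show, by induction on $n$, that a nonzero function $g$ supported in a pointed polyhedral cone is not in $\cN_n$. Let $C$ be the convex hull of its support, and let $u$ span an extreme ray of $C$. Then $u$ lies in the support and $-u$ does not, so $\delta_ug=g^u\ne0$. This settles $n=1$. For $n\ge2$, the point $u$ lies on the boundary of $C$, so $g(u)=0$ and $g^u$ descends to $U/\R u$. There it is supported in the image of $C$, which is pointed. By induction $g^u\notin\cN_{n-1}$, and so $g\notin\cN_n$.

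Now choose an arrangement of linear hyperplanes whose closed chambers are pointed and such that $f$ is linear on each chamber. All iterated germs of $f$ are linear on these chambers too. Choose a unit vector $u_1$ that is not orthogonal to any extreme ray of a chamber, and let $\Pi=\{x:\ip{u_1}{x}=1\}$. For each chamber meeting $\Pi$, take the point of the intersection that is nearest to $u_1$. List the distinct points obtained as $u_1,\ldots,u_r$, in order of nondecreasing distance from $u_1$. Define
\[
 f_0=f,\qquad f_i=f_{i-1}-(f_{i-1})^{u_i}.
\]

We claim that $f_i$ vanishes near each of $u_1,\ldots,u_i$. It vanishes near $u_i$ by construction. Let $i\ge2$, and let $B$ be the open ball in $\Pi$ with center $u_1$ and with $u_i$ on its boundary. Each chamber meeting $B$ contains one of $u_1,\ldots,u_{i-1}$. By induction $f_{i-1}$ vanishes on these chambers, and hence on the closure of $B$. For $j<i$, the point $u_j$ lies in this closure and differs from $u_i$. So for all $x\in\Pi$ near $u_j$, we have $u_i+\varepsilon(x-u_i)\in B$ for small $\varepsilon>0$, and therefore $(f_{i-1})^{u_i}(x)=0$. By homogeneity, the claim follows.

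Thus $f_r$ vanishes on every chamber that meets $\Pi$. On all other chambers $\ip{u_1}{\cdot}$ is negative away from the origin, so $f_r$ is supported in a pointed polyhedral cone. The difference $f-f_r$ is an integer combination of iterated germs of the required kind. Each of them is linear along a line, and so lies in $\cN_n$ by Lemma~\ref{lem:null}. Hence $f_r\in\cN_n$, and the first paragraph gives $f_r=0$.
\end{proof}

\subsection{Pyramids over a chain}

For an $m$-cube $Q=(\gamma;r_1,\ldots,r_m)$, put $[Q]=\gamma\wedge r_1\wedge\cdots\wedge r_m$. An \emph{orientation} of a subspace $Y\subseteq\R^N$ of dimension $m+1$ is a nonzero element $o\in\bigwedge^{m+1}Y$. Define
\[
 \Phi_o(Q)=\begin{cases}\sgn(\lambda)\,P_Q&\text{if }[Q]=\lambda o\text{ with }\lambda\ne0,\\ 0&\text{otherwise,}\end{cases}
\]
and extend linearly to $m$-chains. All pyramids that contribute lie in $Y$, so $\delta_u\Phi_o(c)=0$ when $u\perp Y$. For any other $u$, the contraction $\iota_uo$ is an orientation of $Y\cap u^\perp$. Here
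\[
 \iota_u(w_0\wedge\cdots\wedge w_m)=\sum_i(-1)^i\ip{u}{w_i}\,w_0\wedge\cdots\wedge\widehat{w_i}\wedge\cdots\wedge w_m .
\]
Let $\theta$ be the linear map that sends a $1$-cube $(\gamma;r)$ to the $0$-cube $z^r$, and sends $m$-cubes with $m\ge2$ to zero. Note that $\theta(c)$ depends only on the result of setting all $z_a=1$ in $c$.

\begin{lemma}\label{lem:cone}
Let $m\ge1$, and let $o$ orient a subspace $Y$ of dimension $m+1$.
\begin{enumerate}
\item[(a)] If $c$ is an $m$-chain of cubes in $Y$, $u\not\perp Y$, and $o'=\iota_uo$, then
\[
 \delta_u\Phi_o(c)\equiv\Phi_{o'}\big(\theta(c)-\partial c\big)\pmod{\cN_m}.
\]
\item[(b)] If $Q$ is an $(m+1)$-cube in $Y$, then $\Phi_o(\partial Q)\in\cN_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $m$, part (b) follows from part (a), because $\partial\partial Q=0$ and, by~\eqref{eq:boundary}, $\theta(\partial Q)=0$. We prove (a) by induction on $m$, for a single cube $Q$. Both sides change sign with $o$ and are unchanged by positive scaling of $o$. So if $[Q]\ne0$, we may assume $o=[Q]$.

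\emph{Case $m=1$.} Let $Q=(\gamma;r)$, so that $\theta(Q)-\partial Q=z^r+z^\gamma-z^{\gamma+r}$. We compute modulo linear functions, which lie in $\cN_1$. If $w=\lambda o'$, then $\Phi_{o'}(z^w)\equiv\frac{\lambda}{2}|\ip{o'}{x}|$, and if $w\notin\R o'$, then $\Phi_{o'}(z^w)=0$. This is additive in $w$ along every line through the origin, so both sides of (a) vanish when $[Q]=0$.

If $[Q]\ne0$, then $P_Q$ is the support function of the triangle with vertices $0,\gamma,\gamma+r$, and $o'=\ip{u}{\gamma}r-\ip{u}{r}\gamma$. Both sides vanish unless $u$ is orthogonal to an edge of the triangle. For $u\perp r$, $u\perp\gamma$ and $u\perp\gamma+r$, respectively, both sides are congruent to
\[
 \sgn\ip{u}{\gamma}\,\rho(\ip{r}{x}),\qquad -\sgn\ip{u}{r}\,\rho(\ip{\gamma}{x}),\qquad -\sgn\ip{u}{\gamma}\,\rho(\ip{\gamma+r}{x}).
\]

\emph{Case $m\ge2$ and $[Q]\ne0$.} Now $P_Q$ is the support function of a pyramid of dimension $m+1$. By Lemma~\ref{lem:null}, its base and its faces of dimension less than $m$ contribute nothing modulo $\cN_m$. Its other proper faces are the pyramids over the facets $Q'$ of $Q$. Such a face is exposed by $u$ or $-u$ exactly when $Q'\subseteq u^\perp$, which is also the condition for $\Phi_{o'}(Q')\ne0$. At most one facet satisfies it. If none does, we are done.

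Otherwise, let $r_i$ be the direction missing from $Q'$. Let $\tau=1$ if $Q'$ is based at $\gamma+r_i$, and $\tau=-1$ if it is based at $\gamma$. The face is exposed by $u$ if $\tau\ip{u}{r_i}>0$ and by $-u$ otherwise, so
\[
 \delta_uP_Q\equiv\tau\sgn\ip{u}{r_i}\,P_{Q'} .
\]
On the other hand, $o'=(-1)^i\ip{u}{r_i}[Q']$, and $Q'$ has coefficient $(-1)^i\tau$ in $-\partial Q$. So $\Phi_{o'}(-\partial Q)$ is the same function.

\emph{Case $m\ge2$ and $[Q]=0$.} The left side is zero. The right side is zero unless some cube in $\partial Q$ spans $Y\cap u^\perp$. In that case $Q\subseteq Y\cap u^\perp$, since the linear span of $Q$ has dimension at most $m$. Part (b) for $m-1$ then gives $\Phi_{o'}(\partial Q)\in\cN_m$.
\end{proof}

\section{An exact identity of optimal degree for $\MAX_N$}

For $S=\{v_0<\cdots<v_{m+1}\}$, orient $Y_S$ by $o_S=\iota_{\mathbf 1}(\e_{v_0}\wedge\cdots\wedge\e_{v_{m+1}})$, where $\mathbf 1$ is the all-ones vector. With the chains of Proposition~\ref{prop:chains}, put
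\[
 F_S=\Phi_{o_S}(c_S).
\]

\begin{proposition}\label{prop:top}
There are signs $\epsilon_m=\pm1$ such that $F_S\equiv\epsilon_m\MAX_S\pmod{\cN_{m+1}}$ whenever $|S|=m+2\ge3$.
\end{proposition}

\begin{proof}
Let $m=1$, and consider the cycle $c'=z_{v_0}^{-1}(s_{v_0v_1}+s_{v_1v_2}-s_{v_0v_2})$. Two of its edges start at the origin and contribute nothing to $\Phi_{o_S}(c')$. The third is $Q=(\e_{v_1}-\e_{v_0};\e_{v_2}-\e_{v_1})$, and $[Q]=o_S$. Thus $\Phi_{o_S}(c')=\MAX_S-x_{v_0}$. By Proposition~\ref{prop:chains}(b), both $\partial$ and $\theta$ vanish on $c_S-c'$. Lemma~\ref{lem:cone}(a) gives $\Phi_{o_S}(c_S-c')\in\cN_2$, so we may take $\epsilon_1=1$.

Let $m\ge2$ and $\epsilon_m=(-1)^{m+1}\epsilon_{m-1}$. We must show that $\delta_uF_S\equiv\epsilon_m\delta_u\MAX_S$ modulo $\cN_m$ for every $u$. Both sides are zero if $u$ is constant on $S$. Otherwise let $o'=\iota_uo_S$. Lemma~\ref{lem:cone}(a) and Proposition~\ref{prop:chains}(c) give
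\begin{equation}\label{eq:step}
 \delta_uF_S\equiv(-1)^{m+1}\sum_i(-1)^i\,\Phi_{o'}(c_{S\setminus v_i})\pmod{\cN_m}.
\end{equation}
The $i$-th term is zero unless $Y_S\cap u^\perp=Y_{S\setminus v_i}$, that is, unless $u$ is constant on $S\setminus v_i$. This happens for at most one $i$.

If it happens for no $i$, then $\delta_u\MAX_S$ is a difference of two maxima of at most $m$ coordinates each. It lies in $\cN_m$ by Lemma~\ref{lem:null}, as required.

If it happens for $i$, we may replace $u$ by $-u$ if necessary and assume that $u$ agrees on $S$ with $\mu\mathbf 1-\lambda\e_{v_i}$, where $\lambda>0$. Then $o'=(-1)^i\lambda\,o_{S\setminus v_i}$, so~\eqref{eq:step} and induction give
\[
 \delta_uF_S\equiv(-1)^{m+1}F_{S\setminus v_i}\equiv\epsilon_m\MAX_{S\setminus v_i}\pmod{\cN_m}.
\]
Since $\delta_u\MAX_S=\MAX_{S\setminus v_i}-x_{v_i}$, this finishes the proof.
\end{proof}

The next lemma is the dimension obstruction of~\cite{RAB26}, stated for combinations of maxima.

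\begin{lemma}\label{lem:lower}
If $f=\sum_T\lambda_T\MAX_T$ is a linear combination of atoms of degree $k$, then $\lambda_T=0$ whenever $|T|>2k+2$.
\end{lemma}

\begin{proof}
An atom of degree $k$ is the support function of the convex hull of two polytopes of dimension at most $k$. This hull has dimension at most $2k+1$, so $f\in\cN_{2k+2}$.

Let $S=\{v_0,\ldots,v_n\}$ be a largest set with $\lambda_S\ne0$, and suppose $n\ge2k+2$. The operator $\delta_{-\e_v}$ sends $\MAX_T$ to $\MAX_{T\setminus v}-x_v$ if $v\in T$ and $|T|\ge2$, and to zero otherwise. Hence
\[
 \delta_{-\e_{v_n}}\cdots\delta_{-\e_{v_1}}f=\sum_{w\notin\{v_1,\ldots,v_n\}}\lambda_{\{w,v_1,\ldots,v_n\}}\,(x_w-x_{v_n}).
\]
The coefficient of $x_{v_0}$ is $\lambda_S\ne0$. So $f\notin\cN_n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor (N-1)/2\rfloor=\lceil (N-2)/2\rceil$. Smaller degrees are excluded by Lemma~\ref{lem:lower}.

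Let $W$ be the rational span of the functions listed in Lemma~\ref{lem:atoms}. It contains the coordinates and every $h_Q$. It is also closed under taking germs. Indeed, if $Q'$ is the face of $Q$ exposed by $u$, then $(P_Q)^u$ equals $0$, $P_{Q'}$ or $h_{Q'}$, according as $h_Q(u)$ is negative, zero or positive.

We show by induction on $|S|$ that $\MAX_S\in W$ for every nonempty $S\subseteq[N]$. This is clear for $|S|\le2$. Let $|S|=m+2\ge3$. Each cube that contributes to $F_S$ has degree $\lceil m/2\rceil\le k$ and a noncrossing graph. The graph is a forest, because $[Q]\ne0$ makes the edge directions linearly independent. Hence $F_S\in W$. Consider
\[
 f=F_S-\epsilon_m(\MAX_S-x_{\min S}).
\]
By Proposition~\ref{prop:top}, $f\in\cN_{m+1}$. Moreover, $f(x)$ depends only on the orthogonal projection of $x$ to $Y_S$, which has dimension $m+1$. By Lemma~\ref{lem:completion}, $f$ is an integer combination of its iterated germs at nonzero vectors of $Y_S$. Such vectors are not constant on $S$. So the corresponding iterated germs of $\MAX_S$ are functions $\MAX_T$ with $T\subsetneq S$, and these lie in $W$ by induction. The iterated germs of $F_S$ and of $x_{\min S}$ lie in $W$ as well. Therefore $f\in W$, and hence $\MAX_S\in W$.

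Taking $S=[N]$ and applying Lemma~\ref{lem:atoms}, we obtain $\MAX_N$ as a rational combination of planar atoms of degree $k$.

It remains to count these atoms. A noncrossing forest is determined by the numbers of smaller and of larger neighbors of each vertex: write that many closing and then opening brackets at each vertex, and match the brackets. Each of the two sequences consists of $N$ nonnegative integers with sum at most $N$, so there are at most $\binom{2N}{N}^2\le2^{4N}$ forests. The edges can be assigned to the two sides of~\eqref{eq:atom} in at most $2^N$ ways. The multiplicities of the pairs $aa$ on the two sides are $2N$ nonnegative integers with sum at most $N$, which leaves at most $\binom{3N}{N}\le2^{3N}$ choices. In total there are at most $2^{8N}$ planar atoms of degree $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Necessity is Lemma~\ref{lem:lower}. For sufficiency, note that adding $x_1$ to both sides of an atom raises its degree by one and changes it by a linear function. Together with Lemma~\ref{lem:atoms}, this shows that the span of the atoms of degree $k$ contains all atoms of smaller degree and all $\MAX_S$ with $|S|\le2$. For $3\le|S|\le2k+2$, apply Theorem~\ref{thm:main} to the coordinates in $S$.
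\end{proof}

\section{Conclusion}

Atoms of degree $k$ represent $\MAX_N$ exactly when $N\le2k+2$. Averaging our identity over coordinate permutations shows that the symmetric search space of~\cite{WB26,RAB26} contains $\MAX_N$ for every $N$, already at the least degree allowed by the dimension bound. The factor of two comes from~\eqref{eq:inverse}, in which the error term $\upsilon$ has two edge directions and degree one.

Our argument does not minimize the number of atoms, or the number of orbits in a symmetric identity. It also uses pairs with two equal entries, whereas Rue{\ss} et al.\ report that these can be avoided in the cases they computed. We leave open whether they can be avoided for all $N$.

\end{document}
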